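\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{aspt}{Assumption}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Reg}{\operatorname{Reg}}
\allowdisplaybreaks

\title{Target Networks Give Actor-Critics with Replay\\ the Optimal Sample Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An off-policy actor-critic fits its critic to labels computed from an actor that was trained on the same replay buffer. Standard analyses pay for this dependence through the size of the policy class, which grows with every update. We show that with general function approximation this cost is real, and that a target network removes it. We study optimistic least-squares critics paired with a mirror ascent actor, with or without entropy regularization. Without a target network, the sample complexity is $\widetilde\Theta(1/\epsilon^4)$ under the best tuning. The lower bound holds for every step size and regularization strength, in stochastic MDPs of horizon at most three, with a closed critic class of polylogarithmic complexity. When the labels come from a Polyak average of past value estimates, and the agent plays the policy that this average evaluates, the sample complexity falls to $\widetilde O(1/\epsilon^2)$. With enough updates per episode the regret is $\widetilde O(\sqrt T)$. No greedy targets, rare switching, policy resets or sample splitting are needed. The reason is that, although each actor can memorize the buffer, the average of their values is nearly a $1$-Lipschitz function of an average of critics. We extend the upper bound to a non-optimistic algorithm for hybrid RL.
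\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Off-policy actor-critics store their transitions in a replay buffer and repeatedly fit a critic to them. The label of a stored transition is its reward plus an estimate of the actor's value at the next state. In practice this estimate is usually read from a slowly moving average, called a target network \citep{lillicrap,sac}. Existing theory treats the target network mainly as a device that makes temporal difference iterations stable and convergent \citep{leehe,zhangtarget,weissmann}.

Replay also raises a statistical difficulty. The labels depend on the actor, and the actor depends on the buffer. A mirror ascent actor is a softmax of the sum of all past critics, so the usual covering bound on the class of labels grows with the number of updates. This obstacle confined the analysis of \citet{cai} to linear mixture MDPs. Later work changes the algorithm to avoid it. \citet{zhong} update in batches and need $1/\epsilon^4$ samples. \citet{liu} discard old data and need $1/\epsilon^3$. \citet{sherman} and \citet{cassel} reach $1/\epsilon^2$ by methods specific to linear MDPs. Recent analyses still require a covering number of the policy class \citep{lin}, or exclude general replay \citep{haussmann}.

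For general function approximation, \citet{tan} study the direct algorithm, DOUHUA, and find that its bound is vacuous unless the critic class is closed under sums. Their algorithm NORA attains $1/\epsilon^2$ with a critic that estimates $Q^*$, is rarely updated, and resets the actor whenever it changes. They leave open whether a critic that evaluates the actor, and is refitted in every episode, can do as well for a general class.

\paragraph{An open problem.} These results show that one proof technique fails. They do not say whether the algorithm fails, or whether the remedy used in practice helps.
\begin{center}
\textit{Does an actor-critic really overfit its replay buffer?\\ If so, does a target network restore the optimal rate?}
\end{center}

\begin{table}[t]
\centering\small
\begin{tabular}{l|l|c|l}
\toprule
Algorithm & Critic evaluates & Samples & Remarks\\
\midrule
\citet{zhong} & current actor & $1/\epsilon^4$ & linear MDPs, batched\\
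\citet{sherman} & current actor & $1/\epsilon^2$ & linear MDPs\\
\citet{cassel} & current actor & $1/\epsilon^2$ & linear MDPs\\
\midrule
\citet{liu} & current actor & $1/\epsilon^3$ & discards old data\\
DOUHUA \citep{tan} & current actor & -- & bound vacuous in general\\
NORA \citep{tan} & greedy policy & $1/\epsilon^2$ & rare switching, resets\\
\midrule
No target network (Theorems \ref{thm:lower}, \ref{thm:notarget}) & current actor & $\widetilde\Theta(1/\epsilon^4)$ & tight over all tunings\\
Target network (Theorem \ref{thm:main}) & averaged actors & $\widetilde O(1/\epsilon^2)$ & same actor and regression\\
\bottomrule
\end{tabular}
\caption{Dependence of the sample complexity on the accuracy $\epsilon$.}
\end{table}

\subsection{This paper}

We answer both questions affirmatively. We consider one algorithm with a Polyak rate $\alpha\in(0,1]$, where $\alpha=1$ means that there is no target network.

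For $\alpha=1$, every tuning has an instance on which the last $90\%$ of the policies are $\widetilde\Omega(T^{-1/4})$-suboptimal after $T$ episodes (Theorem \ref{thm:lower}). This exponent is attained with a small step size (Theorem \ref{thm:notarget}). At the usual step size $T^{-1/2}$, the regret can be linear in $T$ up to logarithmic factors.

For $\alpha=\widetilde\Theta(1/T)$, at least $90\%$ of the policies are $\widetilde O(T^{-1/2})$-optimal on every instance (Theorem \ref{thm:main}). To our knowledge, this is the first proof that a target network improves the exponent of the sample complexity of an exploring actor-critic. The effect is unrelated to numerical stability, since the horizon is finite and each regression is solved exactly.

\subsection{Extensions to hybrid RL}

Offline data can replace optimism \citep{song}. \citet{tan} give a non-optimistic actor-critic, NOAH-$\pi$, whose bound has the same dependence on the policy class as DOUHUA. A target network removes that dependence too (Theorem \ref{thm:hybrid}). The resulting algorithm accesses the critic class only through least-squares regression.

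\paragraph{Notation.} The letters $C,c$ denote positive absolute constants that may change between occurrences. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $T$, $H$, $1/\epsilon$ and $1/\delta$. Covering numbers are in the supremum norm.

\section{Problem setting}

\paragraph{Markov decision processes.} An episodic MDP has horizon $H$, countable state spaces $\gS_1,\dots,\gS_H$, and an action set $\gA$ of size $A\ge2$. The first state has a fixed distribution. Rewards are random, lie in $[0,1]$, and have mean $r_h(s,a)$. Write $z=(s,a)$ and
\[
P_hV(z)=\E[V(s_{h+1})\mid z_h=z],\qquad \gT_hV=r_h+P_hV .
\]
Let $\pi^*$, $V^*$ and $Q^*$ be an optimal policy and its value functions. For any policy $\rho$, let $\gap(\rho)$ be the optimal expected return minus the expected return of $\rho$. The regret $\Reg(T)$ is the sum of the gaps of the $T$ policies played.

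\paragraph{RL with function approximation.} The critic class $\gF_h$ consists of functions $\gS_h\times\gA\to[0,2H]$. We use the assumption under which \citet{liu} obtained $1/\epsilon^3$.

\begin{aspt}[Value Closedness, \citealp{wang}]\label{as:closed}
$\gT_hV\in\gF_h$ for every $h$ and every $V$ with values in $[0,H-h]$.
\end{aspt}

\paragraph{Measures of complexity.}
\begin{defn}[Eluder Dimension, \citealp{russo}]
A point $z$ is $u$-independent of $z_1,\dots,z_k$ if some $g\in\gF_h-\gF_h$ has $\sum_jg(z_j)^2\le u^2$ and $|g(z)|>u$. Let $d\ge1$ bound, for all $h$ and all $u\ge1/T$, the length of any sequence in which each point is $u$-independent of its predecessors.
\end{defn}

\citet{tan} state their results under the weaker conditions of Bellman completeness and bounded Bellman eluder dimension. Our upper bounds therefore assume more than theirs. Our lower bound holds even under the stronger conditions.

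Let $(z_h^i,r_h^i,s_{h+1}^i)$ be the transition at step $h$ of episode $i$. Put $\|g\|_{t}^2=\sum_{i<t}g(z_h^i)^2$, where $h$ is clear from context. The \emph{width} at radius $\beta$ is
\[
w_h^{(t)}(z)=\sup\{g(z):\ g\in\gF_h-\gF_h,\ \|g\|_t^2\le\beta\}.
\]
As in \citet{wang} and \citet{voql}, the bonus approximates the width from within a fixed class.

\begin{aspt}[Bonus]\label{as:bonus}
The bonus $b_h^{(t)}$ is computed from the buffer, lies in a fixed class $\mathcal B_h$, and satisfies $w_h^{(t)}\le b_h^{(t)}\le\kappa w_h^{(t)}+1/T$ for some $\kappa\ge1$.
\end{aspt}

Such a bonus always exists, at the cost of factors polynomial in $d\log(2HT)$ (Lemma \ref{lem:bonus}). Let $\gN\ge2$ bound the $1/T$-covering numbers of all $\gF_h$ and $\mathcal B_h$. For a failure probability $\delta$, put
\[
\iota=\log(2A)\,\log^2(2HT)\,\log(2\gN HT/\delta).
\]

\paragraph{Policy optimization and actor-critic algorithms.} Algorithm \ref{alg:main} has a step size $\eta$, a forgetting rate $\lambda\in[0,1)$, a Polyak rate $\alpha\in(0,1]$, and a number $m$ of updates per episode. Its actor is entropy-regularized natural policy gradient \citep{cen}. For $\lambda=0$ this is plain mirror ascent. We assume that least-squares minimizers exist, and we allow ties to be broken arbitrarily.

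\begin{algorithm}[t]
\caption{Target-Averaged Replay Actor-critic (TARA)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\pi^{(k)}$ is uniform for $k\le1$; $Q_h^{(k)}\equiv\bar V_h^{(k)}\equiv H-h+1$ for $k\le0$; $\bar V_{H+1}^{(k)}\equiv0$ for all $k$.
\FOR{episode $t=1,\dots,T$}
\FOR{update $k=(t-1)m+1,\dots,tm$, and within it $h=H,\dots,1$}
\STATE $\hat f_h^{(k)}\in\arg\min_{f\in\gF_h}\sum_{i<t}\big(f(z_h^i)-r_h^i-\bar V_{h+1}^{(k)}(s_{h+1}^i)\big)^2$.
\STATE Critic: $Q_h^{(k)}=\min\{H-h+1,\ \hat f_h^{(k)}+b_h^{(t)}\}$.
\STATE Target: $\bar V_h^{(k)}(s)=(1-\alpha)\bar V_h^{(k-1)}(s)+\alpha\big\langle\pi_h^{(k)}(\cdot|s),Q_h^{(k)}(s,\cdot)\big\rangle$.
\STATE Actor: $\pi_h^{(k+1)}(a|s)\propto\pi_h^{(k)}(a|s)^{1-\lambda}\exp\big(\eta Q_h^{(k)}(s,a)\big)$.
\ENDFOR
\STATE Draw independent $G_1,\dots,G_H$ with $\Pr(G_h=j)=\alpha(1-\alpha)^j$ for $j\ge0$. Set $k_0=tm$ and $k_h=k_{h-1}-G_h$.
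\STATE Play $a_h\sim\pi_h^{(k_h)}(\cdot|s_h)$ for $h=1,\dots,H$, and add the trajectory to the buffer.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $\rho^{(t)}$ for the randomized policy played in episode $t$. When $\alpha=m=1$, all $G_h$ vanish, $\rho^{(t)}=\pi^{(t)}$, and the critic evaluates the current actor. With $\lambda=0$ this is the usual optimistic actor-critic with replay. It differs from DOUHUA in using a bonus in place of a maximum over a confidence set, as \citet{tan} also do in their experiments.

\section{Actor-critics with replay -- Without a target network}

\begin{thm}[Lower Bound Without a Target Network]\label{thm:lower}
Let $T$ exceed an absolute constant. Let $\eta>0$, $\lambda\in[0,1)$ and $\beta\ge\log T$, and put $W=\min\{T,1/\lambda\}$. There is an instance that satisfies Assumptions \ref{as:closed} and \ref{as:bonus}, has $H\le3$ and $d,\kappa,\log\gN,\log A\le C\log^4T$, and has the following property. Under every tie-breaking rule, with probability at least $1/2$, Algorithm \ref{alg:main} with $\alpha=m=1$ satisfies
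\[
\gap(\pi^{(t)})\ \ge\ \frac1{\log^9T}\max\Big\{T^{-1/4},\ \frac{\min\{\eta W,\sqrt W\}}{\sqrt T}\Big\}\qquad\text{for all }t\in[T/10,T].
\]
The same holds if the bonus is the exact width.
\end{thm}

\begin{proof}[Proof sketch]
The actor remembers about $W$ critics. Suppose first that $W$ is large. Each state in a large set has an action that is never played, so the data do not constrain its fitted value. We build a class whose least-squares fit gives this action a different sign pattern in each episode. Each pattern agrees with the majority of a set of $n$ stored states.

One pattern has correlation about $1/\sqrt n$ with these states. The actor adds up $W$ patterns, and so memorizes all $n$ states when $n\lesssim\min\{(\eta W)^2,W\}$. It then prefers the unplayed action on the stored states and avoids it on new ones. Hence $n$ labels have a constant bias. This makes the previous step's regression select a function that is wrong by $\sqrt{n/T}$ at a frequently visited state.

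If $\eta W$ is small, the actor cannot resolve a gap of $1/(\eta W)$. If $W$ is small and $\eta W$ is large, an oscillating critic makes the actor undervalue an optimal state, which is then abandoned. Appendix \ref{app:lower} gives the full proof.
\end{proof}

The majority vote is the boosting attack of adaptive data analysis \citep{dwork,blum}. Here the algorithm carries it out on itself, in a fixed stochastic MDP. Steering an algorithm through tiny perturbations of its objective is familiar from lower bounds for full-batch gradient descent \citep{amir,livni}.

The exponent $1/4$ is exact.

\begin{thm}[Upper Bound Without a Target Network]\label{thm:notarget}
Let Assumptions \ref{as:closed} and \ref{as:bonus} hold. Take $\alpha=m=1$, $\lambda=0$ and $\beta=CH^2(1+\eta HT)^2\iota$. With probability at least $1-\delta$,
\[
\Reg(T)\le\frac{H\log A}\eta+\eta H^3T+C\kappa H\sqrt{d\beta T\log(2HT)} .
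\]
For $\eta=T^{-3/4}$ this is $\widetilde O(T^{3/4})$ as a function of $T$.
\end{thm}

The proof is in Appendix \ref{app:upper}. It uses Lemma \ref{lem:conc} below, which replaces the number of updates in the covering argument by the squared total step length $(\eta T)^2$.

\section{Actor-critics with replay -- With a target network}

\subsection{Challenges and algorithm design}

Theorem \ref{thm:lower} reflects a conflict. To reach accuracy $\epsilon$, the actor must respond to value differences of size $\epsilon$. Its value is then a $(1/\epsilon)$-Lipschitz function of the average critic, and this sensitivity lets it memorize the buffer.

\paragraph{A way forward.} The actor is the gradient of a potential, so its values telescope when they are averaged at the rate at which it forgets. Let $G$ have the law of the $G_h$, and put $\bar Q_h^{(k)}=\E\,Q_h^{(k-G)}$. This is a convex combination of past critics and a constant.

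\begin{lem}[Averaged Values Are Simple]\label{lem:potential}
Let $\alpha=\lambda$. For any critics with values in $[0,H]$, and all $k,h,s$,
\[
\Big|\bar V_h^{(k)}(s)-\max_a\bar Q_h^{(k)}(s,a)\Big|\le\zeta:=\frac{\lambda\log A}\eta+\frac{\eta H^2}2 .
\]
\end{lem}

The maximum is $1$-Lipschitz, whatever the step size. One side of the lemma is the actor's regret bound. The other says that its regret is never very negative, as \citet{gofer} observed for Hedge. That regularized actors average their critics was stressed by \citet{vieillard}.

An average of many critics still has a large covering number. The next lemma shows that it is nevertheless safe to regress on a Lipschitz function of it.

\begin{lem}[Replay with Labels from a Convex Hull]\label{lem:conc}
Fix $h$ and $L\ge1$, and let Assumption \ref{as:closed} hold. Fix a set $\gQ$ of at most $\gN^2+1$ functions $\gS_{h+1}\times\gA\to[0,H]$. Fix a set $\mathcal C$ of at most $T\gN^2$ maps $\Gamma:\gS_{h+1}\times[0,H]^A\to[0,H]$, each $L$-Lipschitz in its second argument for the supremum norm.

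With probability at least $1-\delta/(4H)$, the following holds for all $t\le T$ and $\zeta'\ge0$. Let $V:\gS_{h+1}\to[0,H-h]$ be within $\zeta'$ of $s\mapsto\Gamma(s,q(s,\cdot))$ for some $\Gamma\in\mathcal C$ and $q\in\operatorname{conv}(\gQ)$. Then every least-squares fit $\hat f\in\gF_h$ to the labels $r_h^i+V(s_{h+1}^i)$, $i<t$, satisfies
\[
\|\hat f-\gT_hV\|_t^2\le C\big(L^2H^2\iota+T\zeta'^2\big).
\]
\end{lem}

\paragraph{The price of averaging.} A target network lags behind the actor, which has two consequences. First, it describes past actors, whose actions the current actor may never try. We therefore play the policy that the target evaluates: before each step, the agent goes back a geometric number of updates. This is the certified policy of V-learning \citep{bai,vlearning}, used here to collect data. Second, the target contains outdated bonuses. We show that this matters in only $O(dH\log T)$ stretches of time, after each of which the actor forgets them.

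\subsection{Guarantee for TARA}

\begin{thm}[Upper Bound With a Target Network]\label{thm:main}
Let Assumptions \ref{as:closed} and \ref{as:bonus} hold. Take any $m\ge1$ and $\alpha=\lambda\in(0,1)$, and put
\[
\eta=\frac{\sqrt{\lambda\log A}}H,\qquad\beta=CH^2(\iota+\lambda T\log A),\qquad D=\Big\lceil\frac{2(H+\log T)}{\lambda m}\Big\rceil .
\]
With probability at least $1-\delta$, there is a set $\mathcal E$ of at most $CdHD\log(2HT)$ episodes such that
\[
\sum_{t\notin\mathcal E}\gap(\rho^{(t)})\le C\kappa H\sqrt{d\beta T\log(2HT)} .
\]
\end{thm}

\begin{proof}[Proof sketch]
Lemmas \ref{lem:potential} and \ref{lem:conc} show that every critic is optimistic for its target, and exceeds the backup of that target by at most two bonuses. Lemma \ref{lem:potential} then gives $\bar V_1^{(k)}\ge V_1^*-H\zeta$. So the gap of $\rho^{(t)}$ is bounded by widths that are about $D$ episodes old. An old width is at most a current width of twice the radius, unless the intervening episodes were informative. The eluder dimension bounds how often that happens. See Appendix \ref{app:upper}.
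\end{proof}

\begin{cor}[Optimal Sample Complexity and Regret]\label{cor:main}
In the setting of Theorem \ref{thm:main}, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Take $m=1$ and $\lambda=CdH(H+\log T)\log(2HT)/T$. At least $90\%$ of the policies played are $\epsilon$-optimal, for a number of episodes
\[
T=\widetilde O\Big(\frac{\kappa^2\,(dH^4\log\gN+d^2H^6)\log A}{\epsilon^2}\Big).
\]
\item[(b)] Take $\lambda=1/T$. Then
\[
\Reg(T)=\widetilde O\Big(\kappa\sqrt{dH^4T\log\gN\log A}+dH^2+dH^3T/m\Big),
\]
which is $\widetilde O(\sqrt T)$ as a function of $T$ whenever $m\ge\sqrt T$.
\end{enumerate}
\end{cor}

\begin{proof}
In (a), $|\mathcal E|\le T/20$. By Markov's inequality, at most $T/20$ other episodes have a gap above $20/T$ times the bound of Theorem \ref{thm:main}. In (b), add $H|\mathcal E|$ to that bound.
\end{proof}

\paragraph{Quality of the bound.} The dependence on $\epsilon$ and $T$ is optimal up to logarithms, already for two-armed bandits. We do not claim optimality in $d$ or $H$. The statistical term does not depend on $m$, so the buffer may be replayed any number of times.

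\paragraph{The separation.} Take the parameters of Corollary \ref{cor:main}(a) for $H=3$, $A=2T^2$ and $d=\log\gN=C\log^4T$. Then $W$ and $(\eta W)^2$ are both $T/\operatorname{polylog}(T)$. On the corresponding instance of Lemma \ref{lem:long}, most policies have gap $\widetilde O(T^{-1/2})$ with the target network. Setting $\alpha=1$, with all other parameters unchanged, raises this to $1/\operatorname{polylog}(T)$. By Theorem \ref{thm:lower}, no other tuning achieves a worst-case exponent better than $1/4$.

\paragraph{Extension to other policy updates.} The proof uses the actor only through Lemma \ref{lem:potential}. Any actor that satisfies this two-sided bound with error $\zeta$ obeys Theorem \ref{thm:main} with $\beta=C(H^2\iota+T\zeta^2)$.

\subsection{Further comments on the design of TARA}

\paragraph{Relation to targeting $Q^*$.} NORA avoids the policy class by placing a maximum over actions in its labels. Our labels contain only the values of past actors, but Lemma \ref{lem:potential} shows that their average behaves like such a maximum. This gives a precise form to the analogy that \citet{tan} draw between NORA and slowly moving targets.

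\paragraph{Relation to soft actor-critic.} The algorithm of \citet{sac} also combines replay, an entropy-regularized actor and a Polyak-averaged state value. Ours differs in that it averages functions rather than weights, omits entropy from the critic, adds a bonus, and acts with past actors.

\section{Extension to hybrid RL}

Suppose that the buffer at each step $h$ starts with $N_{\rm off}\le T$ independent transitions, whose state-action pairs have law $\nu_h$. Define the single-policy coefficient
\[
c^*=\max_h\sup_{g\in\gF_h-\gF_h}\frac{(\E_{\pi^*}|g(z_h)|)^2}{\E_{\nu_h}g^2},\qquad 0/0:=0 .
\]

\begin{thm}[Hybrid RL Without Optimism]\label{thm:hybrid}
Let Assumption \ref{as:closed} hold. Run Algorithm \ref{alg:main} on the combined buffer with zero bonus and the parameters of Theorem \ref{thm:main}, where $\gN$ now refers only to the classes $\gF_h$. With probability at least $1-\delta$, outside a set $\mathcal E$ of at most $CdHD\log(2HT)$ episodes,
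\[
\sum_{t\notin\mathcal E}\gap(\rho^{(t)})\le CH\sqrt{d\beta T\log(2HT)}+CHT\sqrt{c^*\beta/N_{\rm off}} .
\]
\end{thm}

With $N_{\rm off}=T$, this gives the rates of Corollary \ref{cor:main} in $\epsilon$ and $T$. The proof is in Appendix \ref{app:hybrid}.

\section{Conclusions and future work}

With general function approximation, an actor can memorize its replay buffer. This limits the standard algorithm to $1/\epsilon^4$ samples, and a target network restores $1/\epsilon^2$.

The lower bound concerns Algorithm \ref{alg:main} with constant parameters and one update per episode. It does not exclude other remedies, such as the greedy targets of NORA. Its critic class is artificial, and it would be useful to know whether neural critics show the same effect. On the positive side, it remains open whether a stable critic allows the agent to act with the current actor alone, and whether Bellman completeness can replace value closedness.

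\appendix

\section{Proofs for Theorem \ref{thm:lower}}\label{app:lower}

Let $\ell=\lfloor\log T\rfloor$. Asymptotic notation refers to $T\to\infty$, uniformly in $\eta,\lambda,\beta$. The bonus is the exact width until Appendix \ref{app:finish}. Updates and episodes coincide. For a sequence $y$, put
\[
\Sigma_t[y]=\sum_{\tau=1}^{t-1}(1-\lambda)^{t-1-\tau}y_\tau,\qquad W_t=\Sigma_t[1].
\]
The \emph{lead} of $a$ over $a'$ at a state $s$ is
\[
\log\frac{\pi_h^{(t)}(a|s)}{\pi_h^{(t)}(a'|s)}=\eta\,\Sigma_t\big[Q_h^{(\cdot)}(s,a)-Q_h^{(\cdot)}(s,a')\big].
\]
We have $W_t\le W$, and the $\lfloor W/2\rfloor$ most recent weights are at least $1/2$. If the partial sums of $y$ are $O(1)$, then $\Sigma_t[y]=O(1)$ by summation by parts.

\subsection{Two easy instances}

\begin{lem}\label{lem:easy}
There are instances with $H=1$, one state and two actions on which every $\pi^{(t)}$ has gap at least (i) $\frac14\min\{1,1/(\eta W)\}$, respectively (ii) $\frac12\min\{1,\sqrt{\beta/T}\}$.
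\end{lem}

\begin{proof}
Let the rewards be $1$ and $1-\Delta$, where $\Delta$ is the stated minimum. For (i), take $\gF_1=\{r_1\}$. The lead is at most $\eta W\Delta\le1$, so the worse action has probability at least $1/(1+e)$. For (ii), take $\gF_1=\{r_1+y:y\in[0,1]\}$. The width is always at least $\Delta$. Both critic values are therefore clipped to $1$, and the policy stays uniform.
\end{proof}

\subsection{A programmable critic}\label{app:gadget}

The other two instances have $H=3$ and share the following parts. There are $2T^2$ actions, split into halves $\gA_0,\gA_1$. Put $I(a)=\one\{a\in\gA_1\}$, $\gamma=1/100$ and $R=23\gamma$. All rewards are deterministic, except at the state $\mathsf n$ below.

\paragraph{Step 3.} There are two states, with $r_3(\bot,a)=1$ and $r_3(\top,a)=1-I(a)$. The class is $\gF_3=\{r_3\}$. Thus $\bar V_3^{(t)}(\bot)=1$, and $v_t:=\bar V_3^{(t)}(\top)=1/(1+e^{-\eta W_t})$ is strictly increasing in $t$. It serves as a clock.

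\paragraph{Step 2.} The states are $\mathsf b,\mathsf c,\mathsf n$ and a finite set $\gX$. State $\mathsf c$ leads to $\top$, and all others lead to $\bot$. States $\mathsf b$ and $\mathsf c$ pay $0$. State $\mathsf n$ pays $1$ with probability $T^{-3}$, and $0$ otherwise.

Each instance declares some pairs in $\gX\times\gA$ \emph{hidden}, and divides them into groups. All other pairs, except those at $\mathsf c$, are \emph{ordinary}. Some ordinary pairs in $\gX\times\gA$ are declared \emph{marking}. The instance also specifies signs $\chi_\tau(x)\in\{\pm1\}$ and a \emph{program} $\omega_{\tau,\sigma}(z)\in[-R,0]$, for $\tau\in[T]$, $\sigma\in\{\pm1\}$ and hidden $z$. Define
\[
k_{\tau,\sigma}(z)=\begin{cases}2+\sigma\chi_\tau(x)&\text{if }z=(x,a)\text{ is marking},\\ 2+\sigma/T&\text{if }z\text{ is at }\mathsf b,\\ 0&\text{otherwise.}\end{cases}
\]
The class $\gF_2$ consists of two families:
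\[
\begin{array}{l|ccc}
 &\text{ordinary }z&\text{hidden }z&\text{at }\mathsf c\\\hline
\text{plain}&r_2(z)+y&r_2(z)+y+\omega(z)&y'\\
\text{coded}&r_2(z)+y+\epsilon_0k_{\tau,\sigma}(z)&r_2(z)+y+\omega_{\tau,\sigma}(z)&v_\tau
\end{array}
\]
Here $y,y'\in[0,3]$, and $\omega$ is any function into $[-R,0]$ that is constant on each group.

The constant $\epsilon_0\in(0,1/(100T)]$ is chosen last. We write $\approx$ for equality up to a term that tends to $0$ with $\epsilon_0$, uniformly over the finitely many buffers and sign arrays. We take $\epsilon_0$ so small that these terms change no value, lead or probability by more than $T^{-3}$.

\paragraph{Step 1.} One initial state $\mathsf o$ has probability at least $1/3$. It pays $0$ and leads to a uniform element of $\{\mathsf b,\mathsf c,\mathsf n\}$. Every $f\in\gF_1$ equals a free parameter in $[0,2]$ at $\mathsf o$, so these samples do not affect the rest of the fit. Put $k_0=\lfloor\ell/9\rfloor$. The following event has probability $1-o(1)$.
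\begin{itemize}
\item[(E1)] Each of $\mathsf b,\mathsf c,\mathsf n$ occurs in the first $k_0$ episodes, and $\mathsf n$ never pays.
\end{itemize}

Fix $t$, and consider the step-2 samples from episodes $i<t$ that are not at $\mathsf c$. On (E1), such a sample has label $r_2+1+e_i$, where $e_i=-T^{-3}$ at $\mathsf n$ and $e_i=0$ elsewhere. Let $\bar e_t$ be the mean of the $e_i$, or $0$ if there are none. Let $M_t$ count the ordinary samples. Let $\sigma_t=1$ if the sum of $\chi_t(x)$ over the marking samples is nonnegative, and $\sigma_t=-1$ otherwise.

\begin{lem}\label{lem:gadget}
Assume (E1). Assume also that the buffer contains no hidden pair, or only copies of one hidden pair that forms its own group and on which $\omega_{t,\pm1}=0$. If $\epsilon_0$ is small enough, then for $t>k_0$ the unique least-squares fit is the coded function with $\tau=t$, $\sigma=\sigma_t$ and $y\approx1+\bar e_t$. Moreover, for all $t$,
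\[
Q_2^{(t)}(z)\approx\begin{cases}\min\{2,\ r_2(z)+1+\bar e_t+\bar w_t\}&z\text{ ordinary},\\ \min\{2,\ r_2(z)+1+\bar e_t+\bar w_t+R+\omega_{t,\sigma_t}(z)\}&z\text{ in an unsampled hidden group}.\end{cases}
\]
Here $0\le\bar w_t\le\min\{3,\sqrt{\beta/M_t}\}$, and the upper bound is attained if no hidden pair has been sampled.
\end{lem}

\begin{proof}
Let $t>k_0$, so that $\bar e_t<0$. A best plain function has $y=1+\bar e_t$, $y'=v_t$, and $\omega=0$ on a sampled hidden pair. Indeed, the problem is convex and the fit is too low at that pair, so the constraint $\omega\le0$ is binding. Call the resulting loss $L_0$.

On the buffer, each coded function is within $3\epsilon_0$ of a plain function with the same $y$. Hence a coded function with $\tau\ne t$ has loss at least $L_0+(v_\tau-v_t)^2-O(\epsilon_0T)$. For $\tau=t$, the perturbation $k_{t,\sigma}$ vanishes at $\mathsf n$, and minimizing over $y$ gives the loss
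\[
L_0-2\epsilon_0|\bar e_t|\sum_{i<t}k_{t,\sigma}(z_2^i)+O(\epsilon_0^2T).
\]
The sum is positive. Its part that depends on $\sigma$ is $\sigma$ times an integer plus a number in $(0,1)$, where the latter comes from $\mathsf b$. So $\sigma_t$ is its unique maximizer. This proves the first claim.

Let $\bar w_t$ be the largest difference in $y$ between two plain functions at squared distance at most $\beta$. The stated bounds on $\bar w_t$ are immediate. The plain family is convex, and it approximates the coded family on the buffer. Therefore the largest such difference over all of $\gF_2$ is $\approx\bar w_t$. So the width is $\approx\bar w_t$ on ordinary pairs, and $\approx\bar w_t+R$ on unsampled groups. This gives the formula for $t>k_0$. For $t\le k_0$ we have $\bar w_t=3$, and both sides equal $2$.
\end{proof}

\subsection{Actors with a long memory}

\begin{lem}[Memorization]\label{lem:long}
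Let $n=\min\{(\eta W)^2,W\}/\ell^{16}$ and $\Delta=\sqrt{n/(\ell T)}$. If $\beta\le n/\ell$, there is an instance with $d=O(\ell^2)$ on which, under every tie-breaking rule and with probability at least $1/2$, $\gap(\pi^{(t)})\ge\Delta/4$ for all $t\ge T/10$.
\end{lem}

\begin{proof}
The hypothesis gives $n\ge\ell^2$. Set
\[
T_1=\lfloor W/\ell^7\rfloor,\quad T_{j+1}=\ell^2T_j,\quad p=\frac n{T_1},\quad\mu=\frac1{4\ell^2\sqrt n},\quad\Delta_1=\frac1{\eta T_1},\quad\Delta_2=\frac1{\eta T_2}.
\]
Direct substitution gives
\begin{equation}\label{eq:scales}
T_4\le W/\ell,\quad p,\Delta,\Delta_1=o(1),\quad\Delta_2=o(\mu),\quad\mu^2T_3\ge\ell^9/32,\quad\eta\mu T_4\ge\ell^5/8 .
\end{equation}

\medskip\noindent\textbf{The instance.} Let $|\gX|=T^3$, and let the $\chi_\tau(x)$ be independent uniform signs. At each $x\in\gX$, one action $a^\dagger$ is hidden and pays $1-24\gamma$. These pairs form one group. One action $a^\circ$ is ordinary but not marking, and pays $1-3\gamma+\Delta_2$. All other actions are marking and pay $1-3\gamma$. Put $u_\tau=1-20\cdot\one\{20\text{ divides }\tau\}$. The program is $\omega_{\tau,\sigma}(x,a^\dagger)=\gamma(U_{\tau,\sigma}(x)-2)$, where
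\[
U_{\tau,\sigma}(x)=-\mu+\one\{\tau>T_3\}\big(u_\tau+\sigma\chi_\tau(x)\big)\in[-21,2].
\]

The first state is $\mathsf p$ with probability $p$, $\mathsf m$ with probability $1/2$, and $\mathsf o$ otherwise. State $\mathsf p$ pays $1-\Delta_1I(a)$ and leads to a uniform element of $\gX$. State $\mathsf m$ pays $\Delta(1-I(a))$ and leads to $\mathsf b$. The functions in $\gF_1$ are
\[
f(\mathsf p,a)=r_1(\mathsf p,a)+y_1-19\gamma\psi I(a),\qquad f(\mathsf m,a)=r_1(\mathsf m,a)+y_2+40\Delta\psi I(a),
\]
with $y_1,y_2\in[0,3]$ and $\psi\in\{0,1\}$. Assumption \ref{as:closed} holds, through $\psi=0$ and the plain functions with $\omega=0$.

\medskip\noindent\textbf{The good event.} Transitions do not depend on actions, so we may draw all states in advance. Let $N_t$ count the visits to $\mathsf p$ before episode $t$, and let $x_t$ be the state that follows $\mathsf p$ in episode $t$.

We generate actions from independent uniform variables on $[0,1]$. The $j$th visit to $\mathsf p$ uses $\gA_1$ if $\xi_j\le\pi_1(\gA_1|\mathsf p)$. At $x_t$, the agent uses $a^\circ$ if $\xi'_t\le\pi_2(a^\circ|x_t)$, uses $a^\dagger$ if $\xi'_t>1-\pi_2(a^\dagger|x_t)$, and otherwise uses a marking action.

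As long as $a^\dagger$ has not been played, Lemma \ref{lem:gadget} gives
\begin{equation}\label{eq:Q2}
Q_2^{(t)}(x,a)\approx\min\big\{2,\ q_t+\Delta_2\one\{a=a^\circ\}+\gamma U_{t,\sigma_t}(x)\one\{a=a^\dagger\}\big\},
\end{equation}
where $q_t=2-3\gamma+\bar e_t+\bar w_t$ depends only on the states drawn. For $t\le T_3$, let $\varrho_t$ be the probability that the actor would give $a^\circ$ if \eqref{eq:Q2} were exact. It depends on neither the signs nor the $\xi'$. Define
\[
\gM=\{x_t:\ t\le T_3,\ s_1^t=\mathsf p,\ \xi'_t>\varrho_t\}.
\]
Let $\sigma^*_\tau$ be the majority of $\chi_\tau$ on $\gM$, with ties resolved as $+1$. Put $Z_t(x)=\Sigma_t[\one\{\tau>T_3\}\sigma^*_\tau\chi_\tau(x)]$ and $N^*=\lfloor\beta/(16\gamma^2)\rfloor$. Consider the following events.
\begin{itemize}
\item[(E2)] The $x_t$ are distinct. For $t\ge T_1$, we have $pt/2\le N_t\le N_{t+1}\le2pt$, and $\mathsf m$ occurs at least $t/3$ times before $t$.
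\item[(E3)] The first $k_0$ of the $\xi_j$ fall on both sides of $1/2$. At least a third of the first $N^*$ fall on each side. At least $n/10$ of the first $\lceil n/2\rceil$ are at most $1/4$. None of the first $T$ is at most $T^{-2}$.
\item[(E4)] All $\xi'_t$ lie in $(3T^{-2},1-3T^{-2})$, and $|\xi'_t-\varrho_t|>T^{-2}$ for $t\le T_3$.
\item[(E5)] For all $t>T_3$, we have $Z_t(x)\le\mu W_t/4$ if $x\notin\gM$, and $Z_t(x)\ge2\mu(W_t-T_3)-\mu W_t/4$ if $x\in\gM$.
\end{itemize}
Chernoff and union bounds give (E2)--(E4) with probability $1-o(1)$.

For (E5), condition on everything except the signs. On (E2), $|\gM|\le2n\ell^4$. The variables $\sigma^*_\tau\chi_\tau(x)$ are independent over $\tau$. Their mean is $0$ for $x\notin\gM$. For $x\in\gM$, symmetry and Khintchine's inequality give the mean
\[
\frac1{|\gM|}\E\Big|\sum_{x'\in\gM}\chi_\tau(x')\Big|\ge\frac1{\sqrt{2|\gM|}}\ge2\mu .
\]
By Hoeffding's inequality, $Z_t(x)$ deviates from its mean by $\mu W_t/4$ with probability at most $2e^{-\mu^2W_t/32}$. Since $W_t\ge T_3/2$, \eqref{eq:scales} permits a union bound over $t$ and $x$.

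None of (E1)--(E5) involves tie-breaking. The next four steps are deterministic on their intersection.

\medskip\noindent\textbf{The actor memorizes $\gM$.} We show by induction on $t$ that $a^\dagger$ is never played, and that the states that receive a marking action are exactly those of $\gM$. Leads here are over a marking action.

For $t\ge T_1$ we have $\bar w_t\le\sqrt{2\beta/n}=o(1)$. So $q_t=2-3\gamma+o(1)$, and there is no clipping in \eqref{eq:Q2}. For $t\le T_3$, the lead of $a^\dagger$ is at most $o(1)$ at every state. For $t>T_3$ and $x\notin\gM$, it is at most
\[
\eta\gamma\big(-\mu(W_t-T_1)+\mu W_t/4+O(1)\big)+o(1)\le o(1).
\]
Thus $a^\dagger$ has probability at most $T^{-2}$ at $x_t$, and by (E4) it is not played.

The lead of $a^\circ$ is at most $1+o(1)$ for $t\le T_2$. It is at least $\eta\Delta_2(T_3-T_1)/2-o(1)\ge\ell^2/3$ for $t>T_3$. By (E4), every visit up to $T_2$ is marking, and no visit after $T_3$ is. A visit up to $T_3$ is marking exactly when $\xi'_t>\varrho_t$. This completes the induction, and shows that $\sigma_t=\sigma^*_t$ for $t>T_3$.

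Now let $t\ge T_4$, so that $W_t\ge T_4/3$. At $x\in\gM$, (E5) shows that the lead of $a^\dagger$ is at least $\eta\gamma\mu W_t/2-o(1)$. The lead of $a^\circ$ is at most $\eta\Delta_2W_t+o(1)$. By \eqref{eq:scales}, $a^\dagger$ has probability $1-o(1)$ at $x$. So if $t\ge T_4$ and $u_t=-19$, then
\begin{equation}\label{eq:labels}
\bar V_2^{(t)}(x)\le q_t-18\gamma+o(1)\quad(x\in\gM),\qquad \bar V_2^{(t)}(x)=q_t+o(1)\quad(x\notin\gM).
\end{equation}

\medskip\noindent\textbf{At $\mathsf p$, the half $\gA_1$ is used early and only early.} Let $N_t^0$ and $N_t^1$ count the uses of the two halves at $\mathsf p$. The width at $\mathsf p$ is at least $\min\{3,\sqrt{\beta/N_t}\}$. While $N_t\le k_0$, all critic values at $\mathsf p$ are therefore clipped to $3$, and the policy is uniform. By (E3), both halves are sampled.

Once both are sampled, and while $t\le T_3$, the fit has $\psi=0$. Indeed, by \eqref{eq:Q2} the values $\bar V_2^{(t)}(x)$ are then $\approx$ equal for all $x$. So $\psi=0$ has loss $\approx0$ on the samples at $\mathsf p$ and $\mathsf m$, while $\psi=1$ has loss at least $\gamma^2$.

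These values are at least $2-3\gamma-o(1)$. Clipping at $\mathsf p$ therefore persists while the width is at least $4\gamma$, and in particular while $N_t\le N^*$. So the first $N^*$ visits use the uniform policy. They occur before $T_1$, since $N^*=o(n)$. From then on, two functions with different $\psi$ have squared distance at least
\[
\frac{N_t^0N_t^1}{N_t}(19\gamma)^2\ge\frac29N^*(19\gamma)^2>\beta .
\]
Consequently the widths at $\mathsf p$ and at $\mathsf m$ no longer depend on the action. They are $o(1)$ for $t\ge T_1$.

It follows that $Q_1^{(t)}(\mathsf p,\gA_0)-Q_1^{(t)}(\mathsf p,\gA_1)\in[0,\Delta_1]$ for $t\le T_1$. So $\gA_1$ has probability at least $1/(1+e)$ until then, and (E3) gives $N_{T_1}^1\ge n/10$.

For $t\ge T_1$ we have $\bar V_2^{(t)}\le2-\gamma+o(1)$ on $\gX$, and hence $Q_1^{(t)}(\mathsf p,\gA_1)\le3-\gamma+o(1)$. The difference above is then at least $\Delta_1$, for either value of $\psi$. After $T_2$ the lead of $\gA_0$ is at least $(\ell^2-1)/2$, and by (E3) the half $\gA_1$ is never used again. Thus every sample from $(\mathsf p,\gA_1)$ has its next state in $\gM$.

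\medskip\noindent\textbf{The regression selects $\psi=1$.} Let $t\ge T_4$ and $u_t=-19$. Let $Y_j$ be the mean of $\bar V_2^{(t)}$ over the next states of the samples from $(\mathsf p,\gA_j)$. By (E2), an $o(1)$ fraction of the samples from $(\mathsf p,\gA_0)$ lead to $\gM$. So \eqref{eq:labels} gives $Y_0-Y_1\ge17\gamma$.

After minimizing over $y_1$, the loss at $\mathsf p$ is a constant plus
\[
\frac{N_t^0N_t^1}{N_t}\,(Y_0-Y_1-19\gamma\psi)^2 .
\]
Changing $\psi$ from $0$ to $1$ lowers this by at least $(n/20)\cdot285\gamma^2$. It raises the loss at $\mathsf m$ by at most $1600\Delta^2T=o(n)$. Hence the fit has $\psi=1$.

\medskip\noindent\textbf{The actor errs at $\mathsf m$.} Let $\vartheta_t=Q_1^{(t)}(\mathsf m,\gA_1)-Q_1^{(t)}(\mathsf m,\gA_0)$. The fitted values of the two halves differ by at most $39\Delta$, and their widths by at most $40\Delta$. So $|\vartheta_t|\le79\Delta$ always. For $t\ge T_4$ both critic values are $1+o(1)$ and are not clipped, so
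\[
\vartheta_t=(40\psi-1)\Delta\ge(1-2u_t)\Delta .
\]
For $t\ge T/10$ we have $W_t\ge W/25$, and therefore $\Sigma_t[\vartheta]\ge\Delta(W_t-80T_4-O(1))>0$. The worse half $\gA_1$ then has probability at least $1/2$ at $\mathsf m$. So $\gap(\pi^{(t)})\ge\Delta/4$.

\medskip\noindent\textbf{The eluder dimension.} Call a sequence independent if each point is $u$-independent of its predecessors, for a common $u\ge1/T$. Subsequences of such a sequence are independent too. The functions of $\gF_1$ are constant on each of five sets, so $\gF_1$ allows length at most five. For $\gF_2$, at most one point is at $\mathsf c$. At most two are ordinary, since on ordinary pairs every difference is within $3\epsilon_0$ of a constant.

It remains to bound the length $K$ of an independent sequence $(x^1,a^\dagger),\dots,(x^K,a^\dagger)$. A difference of two functions depends on $x$ through at most two signs. So for each $l$ there is a two-element set $P_l\subset[T]$ on which the signs of $x^l$ differ from those of every earlier $x^j$. One set can serve at most four indices.

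Put $k=\lceil40\log T\rceil+1$ and suppose that $K>32k^2$. The sunflower lemma \citep{erdos} says that among more than $2(r-1)^2$ two-element sets, there are $r$ whose pairwise intersections all equal one core. Apply it with $r=2k$. The core has at most one element, so we can keep $k$ indices whose states agree on it. For kept indices $j<l$, the states $x^j$ and $x^l$ must then differ on $P_l$ minus the core, and these remainders are disjoint.

For fixed states and remainders, these $\binom k2$ events are independent, and each has probability at most $3/4$. The total probability is at most $T^{5k}(3/4)^{k(k-1)/2}=o(1)$.

Hence, with probability $1-o(1)$, both $d=O(\ell^2)$ and (E1)--(E5) hold. Some fixed sign array therefore has $d=O(\ell^2)$ and gives (E1)--(E5) conditional probability at least $1/2$.
\end{proof}

\subsection{Actors with a short memory}

\begin{lem}[Oscillation]\label{lem:short}
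Suppose that $W<\sqrt T$, $\eta W\ge\ell^4T^{1/4}$ and $\beta\le\sqrt T/\ell^5$. Let $\Delta=T^{-1/4}/\ell^2$. There is an instance with $d=O(1)$ on which, under every tie-breaking rule and with probability $1-o(1)$, $\gap(\pi^{(t)})\ge\Delta/4$ for all $t\ge T/10$.
\end{lem}

\begin{proof}
The hypotheses give $W=1/\lambda$, $\eta\ge T^{-1/4}$, $\eta W\Delta\ge\ell^2$ and $\sqrt{\beta/T}=o(\Delta)$. Put $S=\lceil\ell^2\sqrt T\rceil$, so that $(1-\lambda)^S\le e^{-\ell^2}$. We will use the following consequence.
\begin{itemize}
\item[($*$)] If the critic prefers $a$ to $a'$ by at least $\Delta/2$ in each of the last $S$ episodes, then $a$ leads $a'$ by at least $\ell^2/3$.
\end{itemize}

\medskip\noindent\textbf{The instance.} Let $t_1=\lfloor T/20\rfloor$, $t_2=t_1+2S$ and $t_3=t_2+S$. Let $\gX=\{x,x'\}$, with no marking pairs. Ordinary actions at these states pay $1-3\gamma$. There are three hidden pairs, each its own group:
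\[
\begin{array}{l|c|l}
\text{pair}&\text{reward}&\text{program }\omega_{\tau,\sigma}\\\hline
(x,a^\pm)&1-24\gamma&-2\gamma+\one\{\tau\ge t_2\}\big(\Delta\pm\gamma(-1)^\tau\big)\\
(x',a^\dagger)&1-3\gamma&-R\cdot\one\{\tau<t_1\}
\end{array}
\]
The first state is uniform on $\{\mathsf m,\mathsf o,\mathsf o'\}$. At $\mathsf m$, the half $\gA_0$ pays $\Delta$ and leads to $x$. The half $\gA_1$ at $\mathsf m$, and every action at $\mathsf o'$, pays $0$ and leads to $x'$. Let $\gF_1=\{\gT_1V:0\le V\le2\}$. Both $x$ and $x'$ have optimal value $v^*=2-3\gamma$, so $\gA_1$ is worse than $\gA_0$ by $\Delta$.

We work on (E1), and on the event that $\mathsf m$, $\mathsf o'$ and $\mathsf b$ each occur at least $cT$ times in every interval of $T/100$ episodes. The actions that we exclude below have conditional probability $O(T^{-2})$ in each episode. By a union bound, with probability $1-O(1/T)$ none of them is played. In particular, Lemma \ref{lem:gadget} applies throughout. For $t\ge t_1/4$, ordinary actions at $x$ and $x'$ have critic value $v^*+o(\Delta)$, and the width at $(\mathsf m,\gA_1)$ is $o(\Delta)$.

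\medskip\noindent\textbf{Before $t_1$.} All actions at $x$ and $x'$ have $\approx$ the same critic value. So the policy there is nearly uniform, and no hidden pair is played. For $t\ge t_1/4$, the critic prefers $\gA_0$ at $\mathsf m$ by at least $\Delta-o(\Delta)$. By ($*$), $\gA_0$ is played at every visit in $[t_1/2,t_1]$. Hence for $t\ge t_1$,
\begin{equation}\label{eq:root}
Q_1^{(t)}(\mathsf m,\gA_1)-Q_1^{(t)}(\mathsf m,\gA_0)=\bar V_2^{(t)}(x')-\bar V_2^{(t)}(x)-\Delta+o(\Delta).
\end{equation}

\medskip\noindent\textbf{The state $x'$ becomes attractive for a while.} From $t_1$ on, the fitted value of $(x',a^\dagger)$ is $v^*+o(\Delta)$. Until $t_3$ this pair has at most $3S$ samples. Its width is therefore at least $\min\{R,\sqrt{\beta/(3S)}\}\ge\ell\Delta$. Using ($*$), we get
\[
\bar V_2^{(t)}(x')\ge v^*-o(\Delta)\quad(t\ge t_1),\qquad\bar V_2^{(t)}(x')\ge v^*+\ell\Delta/2\quad(t_1+S\le t\le t_3).
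\]

\medskip\noindent\textbf{The state $x$ becomes unattractive for good.} The policy at $x$ is nearly uniform up to $t_2$, and its value is $v^*+o(\Delta)$. Let $t\ge t_2$, and suppose that $a^\pm$ have not been played. The lead of $a^+$ over $a^-$ is $\approx2\eta\gamma(-1)^{t-1}c_t$, where
\[
c_t=\frac{1-(\lambda-1)^{t-t_2}}{2-\lambda}\ge0 .
\]
So the actor favors whichever of the two actions the current critic rates lower, and
\[
\bar V_2^{(t)}(x)=v^*+o(\Delta)+\pi_2^{(t)}(\{a^+,a^-\}|x)\big(\Delta-\gamma\tanh(\eta\gamma c_t)\big).
\]
This is always at most $v^*+2\Delta$. For $t\ge t_3$ we have $c_t\ge1/3$. The average lead of $a^\pm$ over an ordinary action is then at least $\ell^2/3$, so together they have probability at least $1/2$. Since $\eta\ge\ell^2\Delta$, it follows that $\bar V_2^{(t)}(x)\le v^*-3\Delta$.

By \eqref{eq:root}, the critic prefers $\gA_1$ by at least $\Delta$ at all times from $t_1+S$ on. By ($*$) and induction on $t$, the half $\gA_0$ has probability at most $T^{-2}$ from $t_2$ on. So $x$ is never visited again, and $a^\pm$ are never played. Since $t_2\le T/10$, the gap is at least $\Delta/4$ for all $t\ge T/10$.

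Finally, each class is constant on each of $O(1)$ sets of pairs. So $d=O(1)$.
\end{proof}

\subsection{Completing the proof}\label{app:finish}

Lemma \ref{lem:long} if $\beta\le n/\ell$, and Lemma \ref{lem:easy}(ii) otherwise, gives an instance with gap at least
\begin{equation}\label{eq:second}
\frac{\min\{\eta W,\sqrt W\}}{4\ell^{8.5}\sqrt T}.
\end{equation}
There is also always an instance with gap at least $T^{-1/4}/(4\ell^{8.5})$:
\begin{itemize}
\item If $\eta W<\ell^4T^{1/4}$, use Lemma \ref{lem:easy}(i).
\item If $\beta>\sqrt T/\ell^5$, use Lemma \ref{lem:easy}(ii).
\item In the remaining case, use \eqref{eq:second} if $W\ge\sqrt T$, and Lemma \ref{lem:short} if $W<\sqrt T$.
\end{itemize}
The better of these two instances gives the claimed bound for the exact width.

It remains to provide a bonus rule that satisfies Assumption \ref{as:bonus}. Each $\gF_h$ is a union of $O(T)$ bounded affine families with $O(1)$ parameters. Its $u$-covering number therefore has logarithm $O(\log(T/u))$.

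Except at step 2 of Lemma \ref{lem:long}, every width function is described by $O(1)$ numbers, and we use it as the bonus. At that step, the same is true up to $\approx$ on buffers without a hidden pair, and there we again use the exact width. On all other buffers we use Lemma \ref{lem:bonus}. This rule has $\kappa,\log\gN=O(\ell^4)$, and it equals the exact width on the event analyzed above. \qed

\section{Proofs for Theorems \ref{thm:notarget} and \ref{thm:main}}\label{app:upper}

\subsection{Averaged values (Proof of Lemma \ref{lem:potential})}

The claim is trivial for $k\le0$. Fix $h$ and $s$, and drop them from the notation. Put $V_k=\langle\pi^{(k)},Q^{(k)}\rangle$. We have $\pi^{(k)}=\operatorname{softmax}(\theta_k)$, where $\theta_1=0$ and $\theta_{k+1}=(1-\lambda)\theta_k+\eta Q^{(k)}$.

Let $\Psi(\theta)=\log(A^{-1}\sum_ae^{\theta(a)})$. Then
\[
K_k:=\langle\pi^{(k)},\theta_k\rangle-\Psi(\theta_k)
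\]
is the relative entropy of $\pi^{(k)}$ from the uniform distribution, so $K_k\in[0,\log A]$. The entries of $\theta_{k+1}-\theta_k=\eta Q^{(k)}-\lambda\theta_k$ lie in $[-\eta H,\eta H]$. By Jensen's inequality and Hoeffding's lemma,
\[
\Psi(\theta_{k+1})-\Psi(\theta_k)=\log\big\langle\pi^{(k)},e^{\theta_{k+1}-\theta_k}\big\rangle=\eta V_k-\lambda\big(\Psi(\theta_k)+K_k\big)+e_k,
\]
with $0\le e_k\le\eta^2H^2/2$. Solving this recursion from $\Psi(\theta_1)=0$ gives
\[
\sum_{j=1}^k\lambda(1-\lambda)^{k-j}V_j=\frac\lambda\eta\Psi(\theta_{k+1})+\sum_{j=1}^k\lambda(1-\lambda)^{k-j}\,\frac{\lambda K_j-e_j}\eta .
\]
The last sum lies in $[-\eta H^2/2,\ \lambda\log A/\eta]$. Also $\Psi(\theta)-\max_a\theta(a)\in[-\log A,0]$.

Add $(1-\lambda)^k(H-h+1)$ to both sides. The left side becomes $\bar V^{(k)}$. Since $\bar Q^{(k)}=(1-\lambda)^k(H-h+1)+\frac\lambda\eta\theta_{k+1}$, the claim follows. \qed

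\subsection{Proof of Theorem \ref{thm:main}}

With the stated step size, $\zeta=\frac32H\sqrt{\lambda\log A}$.

\paragraph{Asserting optimism.} Take $1/T$-nets of $\gF_{h+1}$ and $\mathcal B_{h+1}$. Let $\gQ$ consist of the constant $H-h$ and the functions $\min\{H-h,f+b\}$ with $f,b$ in these nets. Every critic at step $h+1$ is within $2/T$ of $\gQ$.

By Lemma \ref{lem:potential}, every target $\bar V_{h+1}^{(k)}$ is within $\zeta+2/T$ of $\max_aq(\cdot,a)$ for some $q\in\operatorname{conv}(\gQ)$. Apply Lemma \ref{lem:conc} with $L=1$ and $\Gamma(s,y)=\max_ay_a$, or with $\Gamma=0$ when $h=H$. With probability at least $1-\delta/4$, for every $h$ and every update $k$ of every episode $t$,
\[
\|\hat f_h^{(k)}-\gT_h\bar V_{h+1}^{(k)}\|_t^2\le\beta .
\]
Both functions are in $\gF_h$, so they differ pointwise by at most $w_h^{(t)}$. Since $\gT_h\bar V_{h+1}^{(k)}\le H-h+1$, we obtain
\begin{equation}\label{eq:opt}
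0\le Q_h^{(k)}-\gT_h\bar V_{h+1}^{(k)}\le2\kappa w_h^{(t)}+1/T .
\end{equation}

We claim that $\bar V_h^{(k)}\ge V_h^*-(H-h+1)\zeta$ for all $k$. Suppose this holds at step $h+1$. Then $Q_h^{(j)}\ge Q_h^*-(H-h)\zeta$ for all $j$, by \eqref{eq:opt} for $j\ge1$ and by initialization for $j\le0$. The same bound holds for the average $\bar Q_h^{(k)}$, and Lemma \ref{lem:potential} completes the induction.

\paragraph{Regret decomposition.} By the initialization and the target update,
\[
\bar V_h^{(k)}(s)=\E\big\langle\pi_h^{(k-G)}(\cdot|s),Q_h^{(k-G)}(s,\cdot)\big\rangle
\]
for every integer $k$. Let $\E_t$ be the expectation over episode $t$, including its variables $G_h$, given the past. Since $G_h$ is independent of $(s_h,k_{h-1})$,
\[
\E_t\bar V_h^{(k_{h-1})}(s_h)=\E_tQ_h^{(k_h)}(z_h),\qquad
\E_t\big[r_h(z_h)+\bar V_{h+1}^{(k_h)}(s_{h+1})\big]=\E_t\,\gT_h\bar V_{h+1}^{(k_h)}(z_h).
\]
Subtract, sum over $h$, and use the claim above. This gives
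\begin{equation}\label{eq:decomp}
\gap(\rho^{(t)})\le H\zeta+\sum_{h=1}^H\E_t\big(Q_h^{(k_h)}-\gT_h\bar V_{h+1}^{(k_h)}\big)(z_h).
\end{equation}

\paragraph{Bounding the lag.} Since $(1-\lambda)e^{\lambda/2}\le1-\lambda/2$, we have $\E e^{\lambda G/2}\le2$. Therefore
\[
\Pr(G_1+\dots+G_H\ge mD)\le2^He^{-\lambda mD/2}\le1/T .
\]
Divide the episodes into consecutive blocks of length $D$. For $t$ outside the first block, let $t_-$ be the first episode of the preceding block. Except with probability $1/T$, all the updates $k_h$ took place in episodes after $t_-$. Widths decrease with time, and each integrand in \eqref{eq:decomp} is at most $H$. So \eqref{eq:opt} yields
\begin{equation}\label{eq:lag}
\gap(\rho^{(t)})\le H\zeta+\frac{2H^2}T+2\kappa\sum_{h=1}^H\E_t\,w_h^{(t_-)}(z_h).
\end{equation}

Let $\tilde w_h^{(t)}$ be the width at radius $2\beta$. For any $t'\le t$,
\begin{equation}\label{eq:stale}
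\sum_{i=t'}^{t-1}w_h^{(t')}(z_h^i)^2\le\beta\quad\Longrightarrow\quad w_h^{(t')}\le\tilde w_h^{(t)}\text{ pointwise}.
\end{equation}
Indeed, any $g\in\gF_h-\gF_h$ with $\|g\|_{t'}^2\le\beta$ has $|g|\le w_h^{(t')}$, and hence $\|g\|_t^2\le2\beta$.

Call episode $t$ \emph{stale} if the premise of \eqref{eq:stale} fails for $t'=t_-$ and some $h$. In that case, apply \eqref{eq:stale} at each episode up to the one at which the partial sum first exceeds $\beta$. This shows that $\sum_i\tilde w_h^{(i)}(z_h^i)^2>\beta$, where $i$ ranges over the block of $t$ and the preceding block.

By Lemma \ref{lem:eluder}, the sum of these squares over all $i$ and $h$ is at most $CdH\beta\log(2HT)$. So at most $CdH\log(2HT)$ blocks contain a stale episode. Let $\mathcal E$ be the union of these blocks and the first block.

\paragraph{Summing the widths.} For $t\notin\mathcal E$, we may replace $w_h^{(t_-)}$ by $\tilde w_h^{(t)}$ in \eqref{eq:lag}. By Azuma's inequality, Cauchy--Schwarz and Lemma \ref{lem:eluder}, with probability at least $1-\delta/4$,
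\begin{equation}\label{eq:sum}
\sum_{t,h}\E_t\,\tilde w_h^{(t)}(z_h)\le\sum_{t,h}\tilde w_h^{(t)}(z_h^t)+CH^2\sqrt{T\log(4/\delta)}\le CH\sqrt{d\beta T\log(2HT)} .
\end{equation}
Finally, $TH\zeta+2H^2\le CH\sqrt{\beta T}$. This proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:notarget}}

Use the same set $\gQ$. Let $\mathcal C$ consist of the maps
\[
\Gamma(s,y)=\big\langle\operatorname{softmax}(\eta(t-1)y),\,Q(s,\cdot)\big\rangle,
\]
where $t\le T$ and $Q$ is one of the at most $\gN^2$ net critics. The derivative of $\Gamma$ in a direction $v$ is $\eta(t-1)$ times a covariance of $v$ and $Q(s,\cdot)$. So $\Gamma$ is $L$-Lipschitz with $L=1+\eta HT$.

Replacing each critic by a nearest element of $\gQ$ changes $\bar V_{h+1}^{(t)}$ by at most $2L/T$. Lemma \ref{lem:conc} then gives \eqref{eq:opt} with the stated $\beta$.

Put $e_h^{(t)}=Q_h^{(t)}-\gT_h\bar V_{h+1}^{(t)}$. Telescoping $\bar V^{(t)}$ along $\pi^*$ and along $\pi^{(t)}$ gives the standard identity \citep{cai}
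\[
\gap(\pi^{(t)})=\sum_h\E_{\pi^*}\big\langle Q_h^{(t)}(s_h,\cdot),(\pi_h^*-\pi_h^{(t)})(\cdot|s_h)\big\rangle-\sum_h\E_{\pi^*}e_h^{(t)}(z_h)+\sum_h\E_{\pi^{(t)}}e_h^{(t)}(z_h).
\]
Sum over $t$. The Hedge bound $\log A/\eta+\eta H^2T/8$, applied at each state, controls the first term. The second term is nonpositive by \eqref{eq:opt}. The third is bounded by \eqref{eq:opt} and \eqref{eq:sum}. \qed

\section{Proofs for Theorem \ref{thm:hybrid}}\label{app:hybrid}

The proof of Lemma \ref{lem:conc} applies, with different constants, to buffers of at most $2T$ transitions. So each error $g=\hat f_h^{(k)}-\gT_h\bar V_{h+1}^{(k)}$ has squared norm at most $\beta$ on the combined buffer. The upper inequality in \eqref{eq:opt} therefore holds with $\kappa=1$, for widths computed from the online data.

The multiplicative Chernoff bound on a net of $\gF_h-\gF_h$ shows that, with probability at least $1-\delta/4$, all $h$ and $g\in\gF_h-\gF_h$ satisfy
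\[
N_{\rm off}\,\E_{\nu_h}g^2\le C\sum_{\text{offline }z}g(z)^2+CH^2\iota .
\]
Each error thus has $\E_{\pi^*}|g(z_h)|\le\epsilon_{\rm off}:=C\sqrt{c^*\beta/N_{\rm off}}$.

For $k\ge1$ we have $Q_h^*-Q_h^{(k)}\le P_h(V_{h+1}^*-\bar V_{h+1}^{(k)})+|g|$. For $k\le0$ the left side is nonpositive. Average over $k$, apply Lemma \ref{lem:potential}, and use backward induction on $h$. This gives, for all $k$,
\[
\E_{\pi^*}\big[(V_h^*-\bar V_h^{(k)})(s_h)\big]\le(H-h+1)(\zeta+\epsilon_{\rm off}).
\]
So \eqref{eq:decomp} holds with $\zeta+\epsilon_{\rm off}$ in place of $\zeta$. The rest of the proof of Theorem \ref{thm:main} is unchanged. \qed

\section{Concentration of the Empirical Loss}

We prove Lemma \ref{lem:conc} by applying Maurey's sampling argument \citep{pisier} at every dyadic scale. Drop the index $h$, and write $s_i'$ for the next state of sample $i$.

\paragraph{A martingale inequality.} For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Let $X_i$ be bounded martingale differences with conditional variances $\mathsf v_i$. It follows that, for each $u>0$, the process $\exp\sum_i\big(uX_i-\frac{u^2}2(X_i^2+\mathsf v_i)\big)$ is a supermartingale \citep{bercu}. By Ville's inequality, with probability at least $1-\delta'$, for all $t$,
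\begin{equation}\label{eq:mart}
\sum_{i<t}X_i\le\frac u2\sum_{i<t}(X_i^2+\mathsf v_i)+\frac{\log(1/\delta')}u .
\end{equation}
For functions $g$ and $U$, put $S_t(g,U)=\sum_{i<t}g(z_i)\big(U(s_i')-PU(z_i)\big)$. When $g$ and $U$ are fixed, \eqref{eq:mart} gives
\begin{equation}\label{eq:fixed}
S_t(g,U)\le\frac u2\sum_{i<t}g(z_i)^2\big(2U(s_i')^2+3P(U^2)(z_i)\big)+\frac{\log(1/\delta')}u .
\end{equation}

\paragraph{Decomposing the label.} Let $q\in\operatorname{conv}(\gQ)$. Draw $q_1,q_2,\dots\in\gQ$ independently with mean $q$, and write $\E'$ for the expectation over these auxiliary draws. For $0\le j\le J:=\lceil\log_2T\rceil$, put
\[
Y_j(s)=\Gamma\Big(s,\ 2^{-j}\sum_{l\le2^j}q_l(s,\cdot)\Big),\qquad U_0=Y_0,\qquad U_j=Y_j-Y_{j-1}\quad(j\ge1).
\]
Hoeffding's inequality and a union bound over actions give, at every $s$,
\[
\E'\big(Y_j(s)-\Gamma(s,q(s,\cdot))\big)^2\le L^2H^2(1+\log2A)\,2^{-j-1}.
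\]
Put $\sigma^2=3L^2H^2(1+\log2A)$. Then, pointwise,
\begin{equation}\label{eq:levels}
\E'U_j^2\le2^{-j}\sigma^2,\qquad\Big|V-\sum_{j=0}^J\E'U_j\Big|\le\zeta'+\sigma/\sqrt T .
\end{equation}

\paragraph{A union bound at each scale.} Let $\mathcal G$ be the set of differences of elements of a $1/T$-net of $\gF_h$. Each $U_j$ is determined by $\Gamma$ and by $2^j$ elements of $\gQ$. So it lies in a fixed finite set that does not depend on $q$.

Apply \eqref{eq:fixed} to every $j$, every $g\in\mathcal G$ and every possible $U_j$, with $u=2^j/(80(J+1)\sigma^2)$. The union bound requires only $\log(1/\delta')\le C2^j\log(2\gN HT/\delta)$.

On the resulting event, the inequality holds for every outcome of the auxiliary draws. We may therefore take $\E'$ with the data held fixed, even if $q$ and $\Gamma$ depend on the data. By \eqref{eq:levels},
\[
S_t(g,\E'U_j)\le\frac{\|g\|_t^2}{32(J+1)}+C(J+1)\sigma^2\log(2\gN HT/\delta).
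\]
By Cauchy--Schwarz, the remainder in \eqref{eq:levels} contributes at most
\[
2(\zeta'\sqrt T+\sigma)\|g\|_t\le\tfrac1{16}\|g\|_t^2+32(T\zeta'^2+\sigma^2).
\]
By \eqref{eq:mart} with $u=1/32$, the reward noise contributes at most $\|g\|_t^2/32+C\log(2\gN H/\delta)$.

Put $\varepsilon_i=r^i+V(s_i')-\gT V(z_i)$. Adding these bounds gives, for all $g\in\mathcal G$,
\begin{equation}\label{eq:offset}
\sum_{i<t}g(z_i)\varepsilon_i\le\tfrac18\|g\|_t^2+C\big(L^2H^2\iota+T\zeta'^2\big).
\end{equation}

\paragraph{Least squares.} Let $\hat g=\hat f-\gT V$. Since $\gT V\in\gF_h$, the optimality of $\hat f$ gives $\|\hat g\|_t^2\le2\sum_{i<t}\hat g(z_i)\varepsilon_i$. Choose $g\in\mathcal G$ within $2/T$ of $\hat g$. Since $|\varepsilon_i|\le H$, this changes the sum by at most $2H$. Also $\|g\|_t^2\le2\|\hat g\|_t^2+8/T$. By \eqref{eq:offset},
\[
\|\hat g\|_t^2\le\tfrac12\|\hat g\|_t^2+C\big(L^2H^2\iota+T\zeta'^2\big),
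\]
which proves the lemma. \qed

\section{Miscellaneous Lemmas}

\begin{lem}[Sum of Squared Widths, after \citealp{russo}]\label{lem:eluder}
Let $w^{(t)}$ be the width at radius $\beta'\ge4H^2$ computed from $z_1,\dots,z_{t-1}$. Then $\sum_{t\le T}w^{(t)}(z_t)^2\le Cd\beta'\log(2HT)$.
\end{lem}

\begin{proof}
Fix $u\ge1/T$. Place each point with $w^{(t)}(z_t)>u$ in the first bucket of which it is $u$-independent. The function that witnesses its width has squared norm above $u^2$ on every earlier bucket. So at most $\beta'/u^2+1$ buckets are used, and each has at most $d$ points. Hence
\[
\sum_tw^{(t)}(z_t)^2\le\frac1T+\int_{1/T}^{2H}2u\,d\Big(\frac{\beta'}{u^2}+1\Big)\,\mathrm du\le Cd\beta'\log(2HT).\qedhere
\]
\end{proof}

\begin{lem}[Existence of a Bonus Class]\label{lem:bonus}
Let $M=2d\lceil\log_2(2HT)\rceil$. Assumption \ref{as:bonus} can always be met with $\kappa=\sqrt{8M}$. The logarithm of the $1/T$-covering number of $\mathcal B_h$ is then at most $2M$ times the logarithm of the $1/(6\sqrt MT)$-covering number of $\gF_h$.
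\end{lem}

\begin{proof}
For as long as possible, choose a point $z_l$ and a function $g_l\in\gF_h-\gF_h$ with $\|g_l\|_t^2\le\beta$ and
\[
g_l(z_l)^2>\max\Big\{T^{-2},\ 8\sum_{j<l}g_j(z_l)^2\Big\}.
\]
Group the indices by the interval $(u,2u]$, with $u=2^i/T$, that contains $|g_l(z_l)|$. In a group of size $K$, we have $\sum_l\sum_{j<l}g_j(z_l)^2<Ku^2/2$. So at least half of its indices $j$ satisfy $\sum_{l>j}g_j(z_l)^2\le u^2$, where the sum is within the group. In reverse order, these points are each $u$-independent of their predecessors. Hence $K\le2d$, and the process stops after at most $M$ steps.

Set $b=\max\{1/T,(8\sum_jg_j^2)^{1/2}\}$. Since the process has stopped, $w_h^{(t)}\le b$. Since $|g_j|\le w_h^{(t)}$, also $b\le\sqrt{8M}\,w_h^{(t)}+1/T$. Padding with zeros, $b$ is determined by $2M$ elements of $\gF_h$. Moving each by $1/(6\sqrt MT)$ moves $b$ by at most $1/T$.
\end{proof}

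This lemma concerns existence only. \citet{wang} and \citet{kong} give computational approaches to bonuses of low complexity, based on subsampling.

\end{document}
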